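# Online Sparse Subspace Clustering Beyond First-Order Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the sparse representation (SR) step of sparse subspace clustering over a sliding window of $T$ points in $\mathbb R^N$. The online method of Madden, Becker and Dall'Anese spends $\mathcal O(NT^2)$ operations per datum. When the SR cost is strongly convex with condition number $\kappa$, its error is $\mathcal O(\kappa)$ times the drift of the minimizer, and the optimal factor for general first-order methods is $\sqrt\kappa$. We obtain the factor $\mathcal O(\kappa^{1/3}\log\kappa)$ with the same budget. We then remove both strong convexity and the dependence on drift: for any fixed $\epsilon$ and every bounded stream, a deterministic algorithm keeps each column $\epsilon$-optimal at all times with $\mathcal O(NT)$ amortized operations per datum. Accuracy of order $1/\log^2T$ is attainable at nearly linear cost. Under the strong exponential time hypothesis, this order is optimal among truly subquadratic algorithms.

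**Index Terms:** Subspace clustering; sparse representation; time-varying optimization; sliding windows.

## 1. Introduction and Problem Setup

Many high-dimensional data streams lie near a union of low-dimensional subspaces, and their points must be grouped by subspace while the stream is running. Sparse subspace clustering [2] does this in two steps. Step [S1] writes each point as a sparse combination of the others, and step [S2] applies spectral clustering to the graph defined by the coefficients. We consider the sliding-window version introduced in [1].

Concretely, at time $t\ge0$ the window is $I_t=[t-T+1,t]$, and $X_t\in\mathbb R^{N\times T}$ has the columns $x_j$, $j\in I_t$. Step [S1] asks for

$$
C_t^*\in\operatorname*{argmin}_{\operatorname{diag}(C)=0}F_t(C),\qquad F_t(C)=\|C\|_1+\frac\lambda2\|X_t-X_tC\|_F^2. \tag{SR$_t$}
$$

Throughout, $\|x_j\|\le1$; any bounded stream takes this form after rescaling $\lambda$. We take $\lambda\ge1$, since otherwise $C=0$ is optimal. In comparisons $\lambda$ is regarded as fixed, but the theorems display it.

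*Notation:* $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_1$ is entrywise, and index intervals consist of integers. As in [1], we count arithmetic operations and use the ordinary matrix product, so one gradient of the smooth part of $F_t$ costs $\mathcal O(NT^2)$.

The algorithm of [1] takes one proximal gradient step per datum. Let $\hat\sigma$ bound the drift $\|C^*_{t+1}-C^*_t\|_F$. Theorem 1 and Corollary 1 of [1] give the asymptotic error $(\kappa+1)\hat\sigma/2$ under strong convexity. The same authors later obtained $\mathcal O(\sqrt\kappa\,\hat\sigma)$ by a long-step accelerated method, and proved this optimal for first-order methods on general costs [3].

Without strong convexity, [1, Thm. 2] and [4] bound the dynamic regret. Recently, [5] bounded the objective gap at every time by terms of order $\hat\delta^{2/3}+\hat\delta$, plus a transient, where $\hat\delta$ is the variation of the cost on a compact domain. For (SR$_t$), these guarantees have two limitations:

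**(d1)** They do not use the sparsity of the solution. Every step is quadratic in $T$, and the conditioning of the whole window enters the error.

**(d2)** They need slow variation. A window changes by a whole datum, which can change the cost by order $T$ even at matrices whose columns have unit $\ell_1$ norm.

Section 2 addresses both. Theorem 1 lowers the tracking factor to $\mathcal O(\kappa^{1/3}\log\kappa)$. Theorem 2 gives any prescribed accuracy, with no conditioning or drift parameter, at an amortized cost smaller by a factor of order $T$. Section 3 draws consequences for step [S2], and Section 4 shows that the trade-off between accuracy and cost in Theorem 2 is conditionally optimal.

## 2. Online Sparse Representation

Problem (SR$_t$) separates over columns. Fix a datum $x_i$. For coefficients $c=(c_j)_{j\ne i}$ and $u\in\mathbb R^N$, define

$$
r(c)=x_i-\sum_jc_jx_j,\qquad \phi(c)=\|c\|_1+\frac\lambda2\|r(c)\|^2,\qquad \mathcal D(u)=\frac\lambda2\big(\|x_i\|^2-\|x_i-u\|^2\big).
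$$

Let $V(A)$ be the minimum of $\phi$ over vectors supported in $A\setminus\{i\}$. A column is *$\epsilon$-optimal* at time $t$ if it is supported in $I_t\setminus\{i\}$ and $\phi(c)\le V(I_t)+\epsilon$. Since $\phi(0)\le\lambda/2$, every $c$ with $\phi(c)\le\phi(0)$ has $\|c\|_1\le\lambda/2$ and $\|r(c)\|\le1$. Expanding the squares gives

$$
\phi(c)-\mathcal D(u)=\sum_j\big(|c_j|-\lambda c_j\langle x_j,u\rangle\big)+\frac\lambda2\|r(c)-u\|^2. \tag{1}
$$

Call $u$ *feasible for $j$* if $\lambda|\langle x_j,u\rangle|\le1$. The $j$th summand in (1) is then nonnegative. By the optimality conditions, the residual $u_A$ of a minimizer on $A$ is feasible for all $j\in A\setminus\{i\}$, and all summands vanish at that minimizer. Hence $\mathcal D(u_A)=V(A)$, and for $c$ supported in $A\setminus\{i\}$,

$$
\phi(c)-V(A)\ge\frac\lambda2\|r(c)-u_A\|^2. \tag{2}
$$

Both of our algorithms use the following *incremental solver*, a version of the stagewise lasso [7]. Given $\gamma\in(0,1]$, put $h=\gamma/\lambda^2$ and $g_j=\lambda\langle x_j,r(c)\rangle$. Start from $c=0$ and receive indices one at a time, ignoring $i$. After each one, apply the following moves to the indices received so far, until neither applies:

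- If $|g_j|>1+\lambda h$, add $h\operatorname{sgn}(g_j)$ to $c_j$.
- If $c_j\ne0$ and $g_j\operatorname{sgn}(c_j)<1-\lambda h$, subtract $h\operatorname{sgn}(c_j)$ from $c_j$.

**Lemma 1.** *After receiving a set $A$, the solver satisfies $\phi(c)\le\min\{\phi(0),V(A)+\gamma\}$, and $c$ has at most $\lambda^3/(2\gamma)$ nonzero entries. Given the inner products of the data, receiving up to $2T$ indices costs $\mathcal O(T\lambda^4/\gamma^2)$ operations in total.*

*Proof.* The entries of $c$ stay in $h\mathbb Z$. A move by $\pm h$ changes the quadratic term by at most $\mp hg_j+\lambda h^2/2$, so either move lowers $\phi$ by at least $\lambda h^2/2$. There are therefore at most $h^{-2}$ moves, and $c$ has at most $\lambda/(2h)$ nonzero entries.

Each move takes $\mathcal O(T)$ operations to update $\phi$ and to update and scan the $g_j$. Each new index takes $\mathcal O(\lambda/h)=\mathcal O(h^{-2})$ operations to test. This gives the cost.

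When no move applies, convexity gives, for a minimizer $c^*$ on $A$,

$$
\phi(c)-\phi(c^*)\le\big(\|c\|_1-\langle g,c\rangle\big)+\big(\langle g,c^*\rangle-\|c^*\|_1\big)\le\lambda h(\|c\|_1+\|c^*\|_1)\le\gamma.\qquad\square
$$

We treat two cases.

i) The cost is strongly convex. We bound $\|C_t-C_t^*\|_F$ within the budget of [1].

ii) The stream is arbitrary. We bound the objective error of every column at every time, with a much smaller budget.

### 2.1. Strongly convex cost

Let $\hat\sigma_t=\max_{\tau\le t}\|C^*_{\tau+1}-C^*_\tau\|_F$. The next assumption is that of [1, Cor. 1].

**Assumption 1.** *There are known constants $0<m\le M$ such that $mI\preceq X_t^TX_t\preceq MI$ for all $t$. Put $\kappa=M/m$.*

It implies $N\ge T$ and $m\le1$. We may suppose $\lambda M\ge1$, since otherwise every $C_t^*$ is zero. We first record the cost of halving the error in a small problem.

**Lemma 2.** *Let $G\in\mathbb R^{s\times s}$ satisfy $mI\preceq G\preceq MI$ and $G_{jj}\le1$, and let $c^*$ minimize $\psi(c)=\frac12c^TGc-b^Tc+\|c\|_1/\lambda$. From any $c^0$, one can compute $c$ with $\mathbb E\|c-c^*\|^2\le\frac14\|c^0-c^*\|^2$ in $\mathcal O\big(s^2\min\{m^{-1/2},s\}\log(2s\kappa)\big)$ operations.*

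*Proof.* Put $d=\|c^0-c^*\|$. We give one method for each term of the minimum.

A proximal gradient step of size $1/M$ gives $c^1$ with $\|c^1-c^*\|\le d$ and $\psi(c^1)-\psi(c^*)\le Md^2/2$ [11, Thm. 10.16]. By [8, Thm. 1], $k$ accelerated random coordinate steps from $c^1$, each costing $\mathcal O(s)$, give

$$
\mathbb E\psi(c)-\psi(c^*)\le\Big(1-\frac{\sqrt m}{s}\Big)^k\Big(\psi(c^1)-\psi(c^*)+\frac m2\|c^1-c^*\|^2\Big).
$$

Thus $\mathbb E\|c-c^*\|^2\le2\kappa e^{-k\sqrt m/s}d^2$, and $k=\lceil sm^{-1/2}\ln(8\kappa)\rceil$ suffices.

The second method uses the following fact. For $H\succeq0$ and $\rho\le1/2$, path following with partial updates minimizes $\frac12y^THy+a^Ty$ over $[-1,1]^s$ to within $\rho\|a\|_\infty$ in $\mathcal O(s^3\log(s/\rho))$ operations ([9]; see [10] for the box-constrained form).

By duality, $z^*=b-Gc^*$ minimizes $q(z)=\frac12(b-z)^TG^{-1}(b-z)$ over $[-1/\lambda,1/\lambda]^s$. Let $z^0$ be the projection of $b-Gc^0$ onto this box, so that $\|z^0-z^*\|\le Md$. Take one projected gradient step of size $m$ to $z^1$, and put $R=\kappa\|z^1-z^0\|$. This step is a $(1-1/\kappa)$-contraction, so

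$$
\|z^0-z^*\|\le R\le2\kappa Md.
$$

If $|\partial_jq(z^0)|>R/m$, then $\partial_jq(z^*)$ has the same sign, so $z_j^*$ is a known endpoint. Fix these coordinates, and further restrict the others to $|z_j-z_j^0|\le R$. The resulting box contains $z^*$, and its center is within $\sqrt sR$ of $z^0$. After its free coordinates are rescaled to $[-1,1]$, the linear term satisfies $\|a\|_\infty\le2\sqrt sR^2/m$.

Since $q$ is $1/M$-strongly convex, we obtain $z$ with $\|z-z^*\|^2\le4\rho\sqrt s\,\kappa R^2$. Then $c=G^{-1}(b-z)$ satisfies $\|c-c^*\|^2\le16\rho\sqrt s\,\kappa^5d^2$. Take $\rho=1/(64\sqrt s\,\kappa^5)$. $\square$

**Theorem 1.** *Under Assumption 1, define*

$$
s=\min\{T,4\lambda^2M\},\qquad p=\Big\lceil\frac{s^2}{NT}\min\{m^{-1/2},s\}\ln(2s\kappa)\Big\rceil.
$$

*There is a randomized online algorithm that uses $\mathcal O((N+\lambda^6)T^2)$ operations in each time step, computes $C_t$ from data preceding time $t$, and satisfies, for every stream and every $t$,*

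$$
\big(\mathbb E\|C_t-C_t^*\|_F^2\big)^{1/2}\le2^{-\lfloor t/p\rfloor}\|C_0-C_0^*\|_F+3p\,\hat\sigma_t.
$$

*Proof.* Fix a window and compute its Gram matrix. For each column, run the incremental solver with $\gamma=1/(8\lambda)$, at cost $\mathcal O(\lambda^6T)$. By (2), its residual $r$ is within $1/(2\lambda)$ of the optimal residual $u$. Every index in the optimal support has $\lambda|\langle x_j,u\rangle|=1$, and therefore belongs to

$$
J=\{j\in I_t\setminus\{i\}:\lambda|\langle x_j,r\rangle|\ge1/2\}.
$$

Moreover, $|J|/4\le\lambda^2\|X_t^Tr\|^2\le\lambda^2M$, so $|J|\le s$.

Given any estimate of the column, set its entries outside $J$ to zero, which does not increase its error. Then apply Lemma 2 on $J$. Doing so for all columns halves the root-mean-square Frobenius error in $\mathcal O(\lambda^6T^2+pNT^2)$ operations.

Put $Z_0=C_0$. During the $p$ time steps following $kp$, apply this procedure to $Z_k$ and the window $I_{kp}$, obtaining $Z_{k+1}$. Output $C_t=Z_{\lfloor t/p\rfloor}$. For $e_k=(\mathbb E\|Z_k-C^*_{kp}\|_F^2)^{1/2}$ and $(k+1)p\le t$, Minkowski's inequality gives $e_{k+1}\le e_k/2+p\hat\sigma_t$. Hence $e_k\le2^{-k}e_0+2p\hat\sigma_t$ for $k=\lfloor t/p\rfloor$. The drift between $kp$ and $t$ adds at most $p\hat\sigma_t$. $\square$

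**Corollary 1.** *If $\hat\sigma_t\le\hat\sigma$ for all $t$, the asymptotic error in Theorem 1 is at most*

$$
3\hat\sigma\Big(1+\min\Big\{(4\lambda^2\kappa)^{1/3},\ \frac{2\lambda\sqrt{\kappa T}}N\Big\}\ln(8\lambda^2\kappa^2)\Big).
$$

*Proof.* For the first term, use $s^2\le NT$ and $\min\{m^{-1/2},s\}\le(s/m)^{1/3}$. For the second, use $s^2\le2\lambda\sqrt M\,T^{3/2}$. Inside the logarithm, $s\le4\lambda^2\kappa$. $\square$

The factor is thus $\mathcal O(\kappa^{1/3}\log\kappa)$ uniformly in $N$ and $T$. It stays bounded as long as $\kappa\log^2\kappa\le N^2/T$.

Freezing the cost for several steps is the long-step idea of [3]. The set $J$ is a safe screening set as in [12], and the bound on its size parallels the sparsity bound for the lasso in [13].

**Remark 1.** The lower bound of [3] concerns general costs accessed through gradients, so it does not apply here. Screening is essential to our bound. With $s=T$, the same solvers give no gain over $\sqrt\kappa$ when $M$ is bounded and $N=T$ is large.

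### 2.2. Arbitrary streams

We now drop Assumption 1 and index the rows and columns of $C_t$ by arrival time. During the life of column $i$, points older than $x_i$ only leave the window, and newer points only enter. We show that this alone limits how often $V$ can change appreciably.

For intervals, write $[a,b]\preceq[a',b']$ if $a\le a'$ and $b\le b'$.

**Lemma 3.** *Let $A_1\preceq A_1'\preceq A_2\preceq\dots\preceq A_n\preceq A_n'$ be intervals containing $i$, with $|V(A_k)-V(A'_k)|\ge2\gamma$ for all $k$. Then $n\le\exp\big(22\sqrt{\lambda^3/\gamma}\big)$.*

*Proof.* Put $z=\sqrt{\lambda^3/\gamma}$. A *ladder* with level $\theta$ and margin $\gamma$ is a sequence of pairs $(c^k,u_k)$ with three properties:

- $\phi(c^k)\le\theta$ and $\mathcal D(u_k)\ge\theta+\gamma$.
- For $l<k$, $u_l$ is feasible for every $j<i$ in the support of $c^k$.
- For $l>k$, $u_l$ is feasible for every $j>i$ in the support of $c^k$.

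Since $\mathcal D\le\lambda/2$, a nonempty ladder has $\gamma\le\lambda/2$ and $\|c^k\|_1\le\lambda/2$.

We first show that averaging doubles the margin. Let $q=\lfloor e^{5z}\rfloor$, so that $H=\sum_{d=1}^q1/d\ge5z$. Take $3q$ consecutive pairs of a ladder, numbered from $1$. Let $\bar u$ be the mean of the $u_k$, and put $v=\frac1{3q}\sum_k\|u_k-\bar u\|^2$. For $q<k\le2q$, define the convex combinations

$$
u_k^\pm=\frac1H\sum_{d=1}^q\frac{u_{k\pm d}}d .
$$

Extend the sequence $u_k-\bar u$ by zero. Then $u_k^+-u_k^-$ is its convolution with a kernel whose Fourier transform has modulus $\frac2H\big|\sum_{d\le q}\sin(d\omega)/d\big|$. These sine sums are bounded by $\int_0^\pi\frac{\sin x}x\,dx<2$ for all $q$ and $\omega$ [14]. By Parseval's identity, $\sum_{q<k\le2q}\|u_k^+-u_k^-\|^2\le48qv/H^2$. Hence some $k$ satisfies

$$
\|u_k^+-u_k^-\|^2\le48v/H^2. \tag{3}
$$

Apply (1) to $c^k$ and $u_k^+$. The summands with $j>i$ are nonnegative. Those with $j<i$ would be nonnegative with $u_k^-$ in place of $u_k^+$. Concavity gives $\mathcal D(u_k^+)\ge\theta+\gamma$, and so

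$$
-\gamma\ge\phi(c^k)-\mathcal D(u_k^+)\ge-\lambda\|c^k\|_1\|u_k^+-u_k^-\|\ge-\frac{\lambda^2}2\|u_k^+-u_k^-\|.
$$

With (3), this yields $\lambda v/2\ge\gamma^2H^2/(24\lambda^3)\ge\gamma$. Since $\mathcal D$ is quadratic,

$$
\mathcal D(\bar u)=\frac1{3q}\sum_k\mathcal D(u_k)+\frac\lambda2v\ge\theta+2\gamma.
$$

Now split a ladder of length $\ell$ into consecutive blocks of $3q$ pairs, discarding the remainder. Replace each block by any one of its $c^k$ together with its mean $\bar u$. Feasibility is a convex condition, so this is a ladder with margin $2\gamma$ and length $\lfloor\ell/(3q)\rfloor$.

Repeat until the margin exceeds $\lambda/2$, at which point the ladder must be empty. While the margin is at most $\lambda/2$, the corresponding $z$ is at least $\sqrt2$, so $3q\le e^{6z}$. Each doubling divides $z$ by $\sqrt2$. Therefore every ladder with margin $\gamma$ has length

$$
\ell\le\exp\Big(6z\sum_{j\ge0}2^{-j/2}\Big)\le e^{21z}.
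$$

Finally, for each pair $A_k,A_k'$, let $c^k$ be a minimizer on the interval of smaller value, and let $u_k$ be the optimal residual on the other. Rounding the smaller value up to a multiple $\theta$ of $\gamma$ gives $\phi(c^k)\le\theta$ and $\mathcal D(u_k)\ge\theta+\gamma$. At most $\lambda/(2\gamma)\le e^z$ levels occur.

If $A\preceq A'$ both contain $i$, then $A$ contains the part of $A'$ below $i$, and $A'$ contains the part of $A$ above $i$. The pairs of each level therefore form a ladder, and $n\le e^{22z}$. $\square$

The logarithmic gain in (3) is the classical phenomenon behind triangular truncation [15] and James's criterion for super-reflexivity [16]. Doubling the margin is what turns the exponent $1/\gamma$ into $1/\sqrt\gamma$.

The algorithm treats each column in *phases* and leaves it unchanged within a phase. Put $\gamma=\epsilon/7$. The first phase starts when $x_i$ arrives, or at time $0$ for the initial window. A phase starting at $t_0$, with $I_{t_0}=[l,t_0]$, runs as follows.

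1. Start a new incremental solver and feed it $t_0,t_0-1,\dots,l$. Let $c^{(\tau)}$ be its vector after receiving $[\tau,t_0]$, and put $w=\phi(c^{(l)})$.
2. Output $c^{(\tau)}$ for the largest $\tau\in[l,i]$ with $\phi(c^{(\tau)})\le w+3\gamma$.
3. At each later time $t$ with $i\in I_t$, start a new phase if $\tau\notin I_t$. Otherwise feed $t$ to the same solver, deleting nothing, and start a new phase if its objective value is below $w-3\gamma$.

Step 2 prefers recent data, in the spirit of sliding-window histograms [17].

**Theorem 2.** *Let $\epsilon\in(0,1]$ and $B=\min\{T,\exp(60\sqrt{\lambda^3/\epsilon})\}$. For every stream and all $N$ and $T$, this deterministic algorithm keeps every column of $C_t$ $\epsilon$-optimal at every time. Each column has at most $B$ phases. Over any horizon $n\ge T$, including initialization, the average number of operations per datum is*

$$
\mathcal O\big(NT+B\lambda^4\epsilon^{-2}\,T\big).
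$$

*Proof.* At a time $t$ within a phase, the output is supported in $I_t\setminus\{i\}$ and has value at most $w+3\gamma$. The solver has received $[l,t]\supseteq I_t$ and has value at least $w-3\gamma$. Lemma 1 gives $V(I_t)\ge V([l,t])\ge w-4\gamma$. The error is therefore at most $7\gamma=\epsilon$.

Suppose the next phase starts at time $t$, and put $A=I_{t_0}$. We associate with the phase a second interval $A'$.

- If $\tau$ expired, then $\tau<i$ and $I_t=[\tau+1,t]$. Put $A'=[\tau+1,t_0]$. By the maximality of $\tau$,
$$V(A')\ge\phi(c^{(\tau+1)})-\gamma>w+2\gamma\ge V(A)+2\gamma.$$
- Otherwise put $A'=[l,t]$. Then $V(A')<w-3\gamma\le V(A)-2\gamma$.

In both cases $A\preceq A'\preceq I_t$, and all three intervals contain $i$. By Lemma 3 the number of phases is at most $1+\exp(22\sqrt{7\lambda^3/\epsilon})\le\exp(60\sqrt{\lambda^3/\epsilon})$. It is also at most $T$.

The solvers involve only the last $2T$ points, whose Gram matrix is updated in $\mathcal O(NT)$ operations per datum. A phase costs $\mathcal O(T\lambda^4/\epsilon^2)$ by Lemma 1, with $c^{(\tau)}$ recovered from the record of moves. Up to time $n$, at most $n+T\le2n$ columns occur. $\square$

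The matrix $C_t$ is formed after $x_t$ is read, whereas the regret in [1] is charged to a matrix formed beforehand. To compare the two, obtain $\tilde C_t$ from $C_{t-1}$ by deleting the expired row and column and appending a zero row and column.

**Corollary 2.** *For every $t$, $F_t(C_t)-F_t(C_t^*)\le\epsilon T$. For unit-norm data, $F_t(C_t)\le(1+2\epsilon)F_t(C_t^*)$. Under Assumption 1, $\|C_t-C_t^*\|_F^2\le2\epsilon T/(\lambda m)$. For every stream and every $n\ge T$,*

$$
\frac1n\sum_{t=1}^n\big(F_t(\tilde C_t)-F_t(C_t^*)\big)\le\epsilon T+4\lambda^3B.
$$

*Proof.* Summing over columns gives the first claim. If $\|x_i\|=1$, then $\phi\ge1-\|r\|+\frac\lambda2\|r\|^2\ge\frac12$, which gives the second. The third follows from (2).

A column of $\tilde C_t$ differs from that of $C_t$ only when a phase starts, which happens at most $2nB$ times in all. Such a column has $\ell_1$ norm at most $\lambda/2$, so its cost is at most $\frac\lambda2+\frac\lambda2(1+\frac\lambda2)^2\le2\lambda^3$. $\square$

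Unlike [1, Thm. 2], this regret bound involves neither the movement of the minimizers nor the variation of the costs. The constant $B$ is very large in the worst case. On random streams, a backwards analysis [18] shows that the same algorithm has a polynomial bound.

**Corollary 3.** *If the stream is exchangeable, for example i.i.d., each column has $\mathcal O(\lambda^3\epsilon^{-1}\log T)$ phases in expectation. The expected amortized cost is $\mathcal O(NT+\lambda^7\epsilon^{-3}T\log T)$.*

*Proof.* Consider consecutive phase starts $t_0<t$. Let $d$ be the power of two with $d\le t-t_0<2d$, and put $a=d\lfloor t_0/d\rfloor$. Distinct phases give distinct pairs $(a,d)$. The intervals $A,A'$ of the preceding theorem lie in $U=[a-T+1,a+3d]$ and contain $U_0=I_a\cap I_{a+3d}$. Hence $V(U_0)-V(U)\ge2\gamma$.

Fix $(a,d)$. By exchangeability, we may regard $U_0\setminus\{i\}$ as obtained from $U\setminus\{i\}$ by deleting at most $6d$ uniformly random indices out of at least $T$. The deleted entries of a minimizer on $U$ have $\ell_1$ mass $\mu\le\lambda/2$, with $\mathbb E\mu\le3\lambda d/T$. By (1), the deletion raises $\phi$ by at most $\lambda\mu^2/2\le\lambda^2\mu/4$. Thus $\mathbb E[V(U_0)-V(U)]\le\lambda^3d/T$.

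By Markov's inequality, $(a,d)$ occurs with probability at most $\lambda^3d/(2\gamma T)$. Sum over the at most $3T/d$ values of $a$ and the $\mathcal O(\log T)$ values of $d$. $\square$

**Remark 2.** The linear cost in Theorem 2 is amortized. After initialization, a single step costs at most $\mathcal O(NT+\lambda^4\epsilon^{-2}T^2)$, which for fixed $\epsilon$ is within the budget of [1]. Solving each window afresh by a sparse greedy method [6] also avoids drift terms, but pays a cost quadratic in $T$ at every step.

**Remark 3.** For fixed $\delta>0$ and large $T$, the choice $\epsilon=\lambda^3(120/(\delta\ln T))^2$ gives $B\le T^{\delta/2}$. Every column then has error $\mathcal O(1/\log^2T)$, at amortized cost $\mathcal O(NT+T^{1+\delta})$.

## 3. Spectral Clustering

Step [S2] uses the similarity matrix $W_t=|C_t|+|C_t|^T$. In [1] it is redone from scratch, because one arrival may change the graph extensively.

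For the algorithm of Theorem 2, such changes are rare. By Lemma 1, each column has $\mathcal O(\lambda^3/\epsilon)$ nonzero entries, and it is written at most $B$ times. Hence $W_t$ has $\mathcal O(\lambda^3T/\epsilon)$ nonzero entries, and on average only $\mathcal O(B\lambda^3/\epsilon)$ entries change per datum. For fixed $\epsilon$, the latter number is bounded independently of $N$ and $T$.

The accuracy $\epsilon$ also controls false connections. Suppose that the optimal residual $u$ of a column satisfies $\lambda|\langle x_j,u\rangle|\le1-\beta$ for every point $x_j$ of the window from another subspace, where $\beta>0$. By (1), an $\epsilon$-optimal column puts total $\ell_1$ weight at most $\epsilon/\beta$ on those points. We make no claim about the cost of updating the eigenvectors.

## 4. Hardness Results

We now show that the accuracy in Remark 3 has the optimal order. Time is measured on a word RAM, data entries have $\mathcal O(\log T)$ bits, and an algorithm reports the entries of $C_t$ that change. The algorithm of Theorem 2 runs in this model. The lower bound concerns the columnwise guarantee and assumes the strong exponential time hypothesis (SETH).

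We use two known results. Call three binary vectors *orthogonal* if $\sum_d\mathbf u_d\mathbf v_d\mathbf w_d=0$.

**(F1)** [19, 20] Under SETH, for each $\delta'>0$ there is an integer $c_0$ with the following property. Given three sets of $n$ binary vectors of length $c_0\log_2n$, no algorithm decides in time $\mathcal O(n^{3-\delta'})$ whether there is an orthogonal triple with one vector from each set.

**(F2)** [21, Thm. 6.1], building on [22, 23]. For each integer $\alpha\ge1$ there is an $\ell$ and a polynomial-time protocol of the following kind for three players holding vectors of length $d_0$. A referee receives at most $d_0/\alpha$ advice bits, all parties share $\log_2d_0$ random bits, and each player sends $\ell$ bits to the referee. For an orthogonal triple, some advice makes the referee always accept. For any other triple, every advice leads to rejection with probability at least $1/2$.

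**Theorem 3.** *Assume SETH and let $\lambda=16$. For every $\delta\in(0,1)$ there is $\xi>0$ such that no algorithm keeps all columns $(\xi/\log_2^2T)$-optimal on all streams of dimension $N=\mathcal O(\log^{10}T)$, while spending total time $\mathcal O(T\cdot T^{2-\delta})$ on the initial window and the next $T$ arrivals.*

*Proof.* Take $c_0$ from (F1) for $\delta'=\delta/3$, and an instance with $n=2^L$ large.

*Creating a gap.* Apply (F2) with $\alpha\ge2c_0/\delta$, so there are $\mathcal O(n^{\delta/2})$ advice strings. Fix one of them. Re-encode each vector with one coordinate for each choice of the random bits and of three messages. The entry is $1$ if the referee rejects this choice and the player holding the vector would send its listed message on these random bits.

This gives vectors $\mathbf u_i,\mathbf v_k,\mathbf w_l\in\{0,1\}^D$ with $D=\mathcal O(L)$. Writing $\circ$ for the entrywise product, $\langle\mathbf u_i\circ\mathbf v_k,\mathbf w_l\rangle$ counts the rejecting random strings. Put $\eta=8^{-\ell}/2$. If the original instance has an orthogonal triple, this count is $0$ for some advice and some triple. Otherwise it is at least $\eta D$ for every advice and every triple.

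*The stream.* Take a complete binary tree with leaves $1,\dots,n$. Let $e_0,e_1,e_2$, the basis $f_1,\dots,f_D$ of $\mathbb R^D$, and vectors $g_z$ indexed by the nodes be orthonormal. Let $\pi(k)$ consist of the $L$ nonroot nodes on the path to leaf $k$, and let $\pi'(k)$ consist of their siblings. Define

$$
Q_k=\frac1{\sqrt L}\sum_{z\in\pi(k)}g_z,\qquad P_k=2\sqrt L\sum_{z\in\pi'(k)}\pm g_z,
$$

with the sign $+$ for right children. Then $\|Q_k\|=1$, $\|P_k\|=2L$ and $\langle Q_k,Q_j\rangle\ge0$. The sets $\pi(k)$ and $\pi'(j)$ meet only where the two paths separate, so $\langle Q_k,P_j\rangle=2\operatorname{sgn}(k-j)$. Put

$$
a_k=e_2-Q_k+P_k+\frac{\mathbf 1-\mathbf v_k}{\sqrt D},\qquad b_k=-P_k,\qquad y_i=e_1+2e_2+\frac{\mathbf u_i}{\sqrt D}.
$$

The *atoms* are the $a_k$, the $b_k$, the zero vector, the vectors $-\sqrt Df_d$, and the *test atoms* $\eta e_1-\mathbf w_l/\sqrt D$. All have norm at most $\Lambda=4L$. An atom $p$ is represented by the datum $\frac12(e_0+p/\Lambda)$, and the *target* $y_i$ by the datum $e_0/4+y_i/(32\Lambda)$. All data have norm at most $1/\sqrt2$.

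The stream lists $a_1,\dots,a_n$, then the targets and all atoms other than the $a_k$ and $b_k$, and finally $b_1,\dots,b_n$. Let $T=3n+D+2$. When $b_k$ arrives, the window consists of the middle part, the $a_j$ with $j\ge k$, and the $b_j$ with $j\le k$.

*A candidate column.* Consider target $i$ at that time. Give weight $1$ to each of $a_k$ and $b_k$, and weight $(1-\mathbf u_{i,d})(1-\mathbf v_{k,d})/D$ to $-\sqrt Df_d$. Give the zero atom the weight, at least $1$, that brings the total to $4$. Subtracting this combination of atoms from $y_i$ leaves

$$
\rho=e_1+e_2+Q_k+\frac{\mathbf u_i\circ\mathbf v_k}{\sqrt D},\qquad\|\rho\|^2=3+\frac{\langle\mathbf u_i,\mathbf v_k\rangle}D\le4.
$$

Let $c$ consist of these weights divided by $16$. Then

$$
r(c)=\frac{e_0}8+\frac\rho{32\Lambda},\qquad\phi(c)=\theta_{ik}:=\frac38+\frac{\|\rho\|^2}{128\Lambda^2}.
$$

For the datum $x$ of an atom $p$, we have $\lambda\langle x,r(c)\rangle=1+\langle p,\rho\rangle/(4\Lambda^2)\ge0$. For the datum of a target, this quantity is $1/2+o(1)$. Hence $c$ is optimal if $\langle p,\rho\rangle\le0$ for all atoms in the window, with equality for those of positive weight. We have

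$$
\begin{aligned}
\langle a_j,\rho\rangle&=1-\langle Q_k,Q_j\rangle+2\operatorname{sgn}(k-j)+\langle\mathbf u_i\circ\mathbf v_k,\mathbf 1-\mathbf v_j\rangle/D,\\
\langle b_j,\rho\rangle&=-2\operatorname{sgn}(k-j),\\
\langle-\sqrt Df_d,\rho\rangle&=-\mathbf u_{i,d}\mathbf v_{k,d}.
\end{aligned}
$$

These atoms and the zero atom all satisfy the condition. For a test atom, the inner product is $\eta-\langle\mathbf u_i\circ\mathbf v_k,\mathbf w_l\rangle/D$.

If there is no orthogonal triple, the optimal value is therefore $\theta_{ik}$ for every advice and all $i,k$. If instead $\langle\mathbf u_i\circ\mathbf v_k,\mathbf w_l\rangle=0$, move weight $\eta/2$ from the zero atom to the $l$th test atom, whose squared norm is at most $2$. This preserves $\|c\|_1$ and the $e_0$ component of the residual, and lowers $\|\rho\|^2$ by at least $\eta^2/2$. The optimal value is then at most $\theta_{ik}-\Delta$, where $\Delta=\eta^2/(2^{12}L^2)$.

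*Reducing the dimension.* Choose a prime $q\in[L^5,2L^5]$. As in [24], replace the $g_z$ by the normalized indicator vectors of the graphs of distinct polynomials of degree at most $L$ over $\mathbb F_q$. These vectors have dimension $q^2$ and pairwise inner products at most $L^{-4}$. Each datum involves at most $2L$ of them, so the inner products of the data change by $\mathcal O(L^{-3})$.

Rounding to $\mathcal O(\log n)$ bits preserves this estimate and keeps all norms below $1$. The function $\phi$ depends on the data only through inner products, and minimizers have $\|c\|_1\le8$. All optimal values therefore change by $\mathcal O(L^{-3})=o(\Delta)$, and now $N=\mathcal O(L^{10})$.

*The decision.* Put $\xi=\eta^2/2^{14}$, so that the promised error is at most $\Delta/4$. Run the supposed algorithm for each advice string, maintaining the residual and $\ell_1$ norm of each column in $\mathcal O(N)$ time per reported change. An orthogonal triple exists exactly when, for some advice and some $i,k$, the column of target $i$ has value at most $\theta_{ik}-\Delta/2$ after $b_k$ arrives. The total time is $n^{\delta/2}\,n^{3-\delta}\operatorname{polylog}n=\mathcal O(n^{3-\delta/3})$, contradicting (F1). $\square$

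**Remark 4.** Take $\lambda=16$ and $N$ of order $\log^{10}T$, and assume SETH. For every amortized budget $T^a$ with $1<a<2$, Remark 3 and Theorem 3 give upper and lower bounds of the same order, $1/\log^2T$, on the best worst-case columnwise error. In particular, the factor $\exp(\mathcal O(\epsilon^{-1/2}))$ in the cost of Theorem 2 cannot be replaced by $\exp(o(\epsilon^{-1/2}))$.
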